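# Unlabeled Data Can Improve Distribution-Free Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that unlabeled data can speed up learning by a power of the sample size, even when learners are judged by their worst case over all distributions. The task is to compete, in expected 0-1 loss, with a fixed class of randomized binary classifiers. For every $p\ge3$ we construct a class whose minimax excess error, given $n$ labeled and $m$ unlabeled examples, has order
$$(n+m)^{-1/p}+n^{-1/(p-1)}.$$
In particular, unlabeled data can turn the rate $n^{-1/3}$ into $n^{-1/2}$. For every possible semi-supervised exponent, these classes have the smallest possible supervised exponent. Classes of deterministic classifiers are known to admit no such gain.

For the squared loss, unlabeled data can turn $n^{-1/4}$ into $n^{-1/3}$. For classes with values in $[-1/2,1/2]$, we determine the slowest supervised rate compatible with each semi-supervised rate $n^{-b}$, $0<b<1$, $b\ne1/2$. Our classes are built from random codes, and the learners may output classifiers outside the class.

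## 1 Introduction

We consider binary classification from two independent samples. The learner sees $n$ labeled examples drawn independently from an unknown distribution $P$ on $\mathcal X\times\{-1,1\}$, and $m$ unlabeled examples drawn independently from its marginal $\mu$. It also knows a reference class $F$. It must return a classifier $h$, not necessarily in $F$, whose generalization error $\epsilon(h)$ is not much above the best error in $F$. The distribution-free difficulty of this task is the *minimax excess error*
$$R(n,m)=\inf_{\text{learners}}\ \sup_P\Big(\mathbb E\,\epsilon(h)-\inf_{f\in F}\epsilon(f)\Big),$$
where the supremum is over all distributions. Supervised learning is the case $m=0$. We write $m=\infty$ when the learner is told $\mu$.

Kääriäinen [1] argued that unlabeled examples cost almost nothing in most applications of this model, and asked whether they provably help. In the realizable case he showed that they improve the guarantee of empirical risk minimization (ERM) by a factor of up to two. For the general case he used randomized classifiers and voting to obtain error bounds, and he proposed looking at other loss functions.

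Later work has suggested that a constant factor is all one can get without changing the question. If $F$ consists of deterministic classifiers and has VC dimension $d\ge1$, then $R(n,0)$ and $R(n,\infty)$ both have order $\min\{1,\sqrt{d/n}\}$, because the classical lower bound uses a fixed marginal [2]. Larger gains are known in three kinds of modified setting:

- The labels are assumed to be related to the marginal [3, 4, 5].
- The marginal is restricted, or learners are compared separately on each marginal. This line starts from conjectures of Ben-David, Lu and Pál [6] and includes [7, 8, 9, 10].
- The task is changed, for example to adversarially robust learning [11].

See [12] for a survey and [10] for a recent summary. We know of no published example in which unlabeled data improves the exponent of the minimax excess 0-1 or squared loss over all distributions.

We prove that such examples exist once $F$ may contain randomized classifiers. For every $p\ge3$ there is a class with
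$$R(n,m)\asymp(n+m)^{-1/p}+n^{-1/(p-1)}$$
(Theorem 4). Excess error $\alpha$ thus requires on the order of $\alpha^{-p}$ examples, but only a fraction of order $\alpha$ of them need labels. Both learners are evaluated on their own worst distribution. The gain is the largest possible: for every class with at least two members, a semi-supervised rate $O(n^{-b})$ forces $b\le1/2$ and a supervised rate $O(n^{-b/(1+b)})$. We also show that at a given sample size unlabeled data can square the minimax excess error of a suitable class, and can do no more, up to constants (Theorem 2 and Corollary 2).

Section 4 treats the squared loss, where the answer has three regimes. For classes with values in $[-1/2,1/2]$, the slowest supervised rate compatible with a semi-supervised rate $n^{-b}$ is $n^{-a(b)}$, where
$$a(b)=\begin{cases}b/(1+b),&0<b\le1/3,\\ b/(2-2b),&1/3\le b<1/2,\\ b,&1/2<b<1.\end{cases}\tag{1}$$

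The idea is as follows. Each of our classifiers is a slightly biased coin, so a weak correlation with the labels is enough to match it. If $\mu$ puts its mass on few points, then some test points have already been seen, and confident voting on those points supplies the correlation. Goldman, Kearns and Schapire used this effect in weak learning [13]. If $\mu$ is spread out, voting achieves nothing. We arrange that in this case the marginal leaves only a short list of relevant classifiers, while a small sample reveals almost nothing about new labels, much as in secret sharing [14]. Marginals that single out a simple subclass also drive the separations in [7, 8, 9]. What is new here is that the two cases together cover every marginal.

## 2 Randomized Classifiers

Throughout, $\mathcal X$ is countable, so no measurability questions arise. We identify a randomized classifier with the function $f:\mathcal X\to[-1,1]$ that gives its expected label. With $\eta(x)=\mathbb E[Y\mid X=x]$,
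$$\epsilon(f)=\frac{1-\operatorname{cor}(f)}2,\qquad \operatorname{cor}(f)=\mathbb E f(X)Y=\sum_x\mu(x)\eta(x)f(x).$$

Learners may use internal randomness. For the 0-1 loss it therefore costs nothing to require deterministic outputs, since the learner can draw a label for each $x$ once and keep it. A learner that knows $\mu$ can simulate unlabeled data, so $R(n,m)\ge R(n,\infty)$.

We write $[q]=\{1,\dots,q\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend at most on $p$.

We need two facts about repeated labels at one point. The first limits what any learner can extract from them.

**Lemma 1.** *Let $\eta\in[-1,1]$ be a random variable with mean zero. Given $\eta$, let $Y_1,\dots,Y_K$ be independent signs with mean $\eta$. If $h\in[-1,1]$ is a function of these signs and of independent randomness, then $\mathbb E[\eta h]\le\sqrt{2K}\,\mathbb E\eta^2$.*

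*Proof.* Let $H(u)$ be the expectation of $h$ when the signs have mean $u$. The Kullback–Leibler divergence of a sign with mean $u$ from a fair sign is at most $u^2$. Pinsker's inequality gives $|H(u)-H(0)|\le\sqrt{2K}\,|u|$. Now use $\mathbb E[\eta h]=\mathbb E[\eta(H(\eta)-H(0))]$. □

The second shows what voting achieves. With $\operatorname{sign}(0)=0$, let
$$h_{\rm vote}(x)=\operatorname{sign}\Big(\sum_{i\le n:\ X_i=x}Y_i\Big).$$

**Lemma 2.** *For every $P$ and every $x$ with $\mu(x)>0$, we have $\eta(x)\mathbb Eh_{\rm vote}(x)\ge0$. If $0<\gamma\le1/64$, then*
$$\mu(x)\Big(\gamma|\eta(x)|-\tfrac12\eta(x)\mathbb Eh_{\rm vote}(x)\Big)\le\min\Big\{\gamma\mu(x),\ \frac{14\gamma^2\sqrt{1+n\mu(x)}}n\Big\}.\tag{2}$$
*The right-hand side is at most $\gamma\sqrt{\mu(x)/n}$.*

*Proof.* By symmetry assume $\eta=\eta(x)\ge0$. Let $B_K(\eta)$ be the expected sign of a sum of $K$ independent signs with mean $\eta$. For $K=2j+1$ we have $B_K(0)=0$ and
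$$B_K'(\eta)=K\binom{2j}j4^{-j}(1-\eta^2)^j\ge\sqrt{K/2}\,(1-\eta^2)^j.$$
The derivative is nonnegative, and it is at least $\sqrt{K/8}$ when $\eta^2\le1/K$. For even $K\ge2$, dropping a random voter shows that $B_K=B_{K-1}$. Hence, for all $K\ge0$,
$$B_K(\eta)\ge\tfrac14\min\{1,\eta\sqrt K\}.$$
This proves the first claim, and with it the bound $\gamma\mu(x)$.

Let $\lambda=n\mu(x)$, and let $K$ be the number of occurrences of $x$ in the labeled sample. Since $\mathbb EK^2\le\lambda+\lambda^2$, the Paley–Zygmund inequality gives $\mathbb P(K>\lambda/2)\ge\lambda/(4+4\lambda)$. On this event $K\ge1$, and so $3K\ge1+\lambda$. Therefore
$$\tfrac12\eta\,\mathbb Eh_{\rm vote}(x)\ge\frac{\lambda\eta}{32(1+\lambda)}\min\Big\{1,\ \eta\sqrt{(1+\lambda)/3}\Big\}.$$
If the minimum equals $1$, then $\lambda\ge2$ and the right-hand side is at least $\eta/48\ge\gamma\eta$. Otherwise
$$\gamma\eta-\tfrac12\eta\,\mathbb Eh_{\rm vote}(x)\le\gamma\eta-\frac{\lambda\eta^2}{56\sqrt{1+\lambda}}\le\frac{14\gamma^2\sqrt{1+\lambda}}\lambda .$$
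Multiplying by $\mu(x)=\lambda/n$ proves (2).

For the last claim, use the first term of the minimum when $\lambda\le1$. When $\lambda>1$, use the second term and $14\sqrt2\,\gamma\le1$. □

The essential feature of (2) is the factor $\gamma^2$. Uniform convergence over classifiers of bias $\gamma$ would give only a factor $\gamma$.

## 3 The 0-1 Loss

We first limit the value of unlabeled data for an arbitrary class. We then construct classes that reach these limits.

### 3.1 General Bounds

The first limit comes from running a learner on the empirical distribution of a pool that includes the test point. This argument is known from the comparison of PAC and transductive learning [15, 16], and a semi-supervised form appears in [10]. We prove the version we need.

**Theorem 1.** *For every class $F$, every $1\le j\le n$ and every finite $m\ge0$,*
$$R(n,m)\le R(j,\infty)+\frac j{n+m+1}.$$
*The same holds for any other loss that is a function of $(h(X),Y)$ with values in $[0,1]$.*

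*Proof.* Let $N=n+m+1$, and let $Z_1,\dots,Z_N$ be independent draws from $P$. The first $n$ are the labeled examples, the next $m$ are the unlabeled examples with their hidden labels, and $Z_N$ is the test example. Let $Q$ be their empirical distribution. Its marginal is known once the test point is given. Let $A$ be a nearly optimal $j$-example learner for this marginal.

Draw $I_1,\dots,I_j$ independently and uniformly from $[N]$. Draw $T$ uniformly from the indices not drawn. Choose a permutation $\pi$, depending only on these indices, such that $\pi(I_i)\le n$ for all $i$ and $\pi(T)=N$. Our learner trains $A$ on $Z_{\pi(I_1)},\dots,Z_{\pi(I_j)}$ and uses the result at the test point.

By exchangeability, its expected loss equals that of training $A$ on $Z_{I_1},\dots,Z_{I_j}$ and testing on $Z_T$. Replacing $T$ by an independent uniform index changes this by at most $j/N$. After the replacement, the training and test examples are, given the pool, independent draws from $Q$. The expected loss is then at most
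$$\mathbb E\inf_{f\in F}\epsilon_Q(f)+R(j,\infty)\le\inf_{f\in F}\epsilon(f)+R(j,\infty),$$
where $\epsilon_Q$ is the error under $Q$, up to the arbitrarily small slack in the choice of $A$. □

In particular, $R(n,m)\to R(n,\infty)$ as $m\to\infty$. The second limit compares the two models at equal numbers of labels.

**Theorem 2.** *For every class $F$ and every $n\ge1$,*
$$R(n,\infty)\ge R(n,0)^2/12.$$
*If two members of $F$ differ by $\Delta>0$ at some point, then also $R(n,\infty)\ge\Delta^2/(96\sqrt n)$.*

*Proof.* Fix a sequence $x_1,\dots,x_n$, in which $x$ occurs $n_x$ times. For independent fair signs $\sigma_i$, put
$$\rho=\mathbb E\sup_{f\in F}\frac1n\sum_i\sigma_if(x_i),\qquad\kappa=\frac1n\sum_x\sqrt{n_x}.$$
Then $0\le\rho\le\kappa\le1$. For $\theta\in[0,1]$, consider the random distribution with
$$\mu(x)=\frac{n_x}n,\qquad\eta(x)=\frac\theta{n_x}\sum_{i:\,x_i=x}\sigma_i .$$
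Its marginal is fixed, and $\mathbb E\sup_f\operatorname{cor}(f)=\theta\rho$.

The values $\eta(x)$ are independent, with mean zero and variance $\theta^2/n_x$. The point $x$ occurs $n_x$ times on average in the labeled sample. Apply Lemma 1 conditionally on the sample points, and then Jensen's inequality. For every learner this gives
$$\mathbb E\operatorname{cor}(h)\le\sum_{x:\,n_x>0}\frac{n_x}n\sqrt{2n_x}\,\frac{\theta^2}{n_x}=\sqrt2\,\kappa\theta^2.$$
Taking $\theta=\rho/(2\sqrt2\kappa)$ yields $R(n,\infty)\ge\rho^2/(12\kappa)$.

The symmetrization bound for ERM [17] says that $R(n,0)$ is at most the supremum of $\rho$ over all sequences. This proves the first claim. For the second, let every $x_i$ be the given point. Then $\kappa=n^{-1/2}$ and $\rho\ge\frac\Delta{2n}\mathbb E|\sum_i\sigma_i|\ge\Delta/\sqrt{8n}$. □

Combining Theorem 2 with Theorem 1 for $j=\lceil n^{1/(1+b)}\rceil$ gives the following.

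**Corollary 1.** *Suppose $F$ has at least two members and $R(n,\infty)=O(n^{-b})$ with $b>0$. Then $b\le1/2$ and $R(n,0)=O(n^{-b/(1+b)})$.*

### 3.2 A Concrete Class Based on Random Codes

Fix integers $D$ and $q$. A *word* is a sequence $w=((z_t,s_t))_{t\in[D^2]}$ with $z_t\in[q]$ and $s_t\in\{-1,1\}$. Its *support* is the subset $A_w=\{(t,z_t):t\in[D^2]\}$ of the *grid* $[D^2]\times[q]$.

**Lemma 3.** *For every integer $D\ge2$ there are an integer $q$ and a finite family of words with the following properties.*

*(i) On any $D$ positions, each of the $(2q)^D$ patterns occurs in a fraction of the words between $(1-1/D)(2q)^{-D}$ and $(1+1/D)(2q)^{-D}$.*

*(ii) For every set $U$ of at most $D^4$ grid points, at most $D^4$ words satisfy $|A_w\cap U|>2D$.*

*Proof.* Draw $q^{D+1}$ independent uniform words. We show that each property fails with probability tending to zero as $q\to\infty$ with $D$ fixed.

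The number of words with a given pattern on given positions is binomial with mean $q/2^D$. By the Chernoff and union bounds, (i) fails with probability at most
$$2(2qD^2)^D\exp\big(-q/(3D^22^D)\big)\to0.$$

Let $J=D^4+1$. Among $J$ words taken in order, call a pair (word, position $t$) a *repeat* if its point $(t,z_t)$ lies in the support of an earlier word. If (ii) fails, some $J$ words have at least $J(2D+1)$ incidences with a set of fewer than $J$ points. They therefore contain at least $2DJ$ repeats.

For a fixed choice of $J$ of the words, reveal their $JD^2$ symbols in order. Each is a repeat with conditional probability at most $J/q$. Thus (ii) fails with probability at most
$$q^{(D+1)J}\,2^{JD^2}(J/q)^{2DJ},$$
which tends to zero because $2D>D+1$. □

For $0<\gamma\le1/64$, a *$(\gamma,D)$-block* consists of one classifier for each word of such a family:
$$f_w(x)=\begin{cases}\gamma s_t&\text{if }x=(t,z_t)\in A_w,\\0&\text{if }x\notin A_w.\end{cases}$$
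A *block class* is a finite or countable union of $(\gamma_k,D_k)$-blocks on disjoint grids. Its domain $\mathcal X$ is the union of the grids. For $p>2$, let $F_p$ be a block class with
$$\gamma_k=2^{-k},\qquad D_k=\lceil2^{pk}\rceil,\qquad k=6,7,\dots$$
Note that $\gamma_k^{-p}\le D_k\le2\gamma_k^{-p}$ and $\gamma_kD_k\ge64$.

**Lemma 4.** *Let $F$ contain a $(\gamma,D)$-block.*

*(a) If $n+m<D$, there is a random choice of $P$ under which every learner has $\mathbb E\operatorname{cor}(h)\le2/D$.*

*(b) There is a random choice of $P$, with a fixed marginal, under which every learner has $\mathbb E\operatorname{cor}(h)\le n/D$.*

*In both cases, for each $P$ that can be chosen, some $f\in F$ satisfies $f(X)=\gamma Y$ almost surely.*

*Proof.* (a) Choose $w$ uniformly from the family. Generate an example by drawing $t$ uniformly from $[D^2]$ and setting $X=(t,z_t)$ and $Y=s_t$. Then $f_w(X)=\gamma Y$.

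The two samples and a test example involve at most $D$ positions. Condition on these positions. By Lemma 3(i), their symbols are within total variation distance $1/(2D)$ of independent uniform symbols. Replacing them by such symbols changes $\mathbb Eh(X)Y$ by at most $1/D$.

After the replacement, the test label is a fair sign independent of $h(X)$, unless the test position occurs in the labeled sample. That has probability at most $n/D^2\le1/D$.

(b) Let $\mu$ be uniform on the points $(1,1),\dots,(D,1)$. Give each point a fixed label, chosen by an independent fair coin. By Lemma 3(i), some word has these points in its support and carries these signs. The test label is independent of $h(X)$ unless the test point occurs in the labeled sample, which has probability at most $n/D$. □

### 3.3 Learning by Voting

We now describe a learner for a block class that knows $\mu$. Call a point $x$ of the $k$th grid *heavy* if $\mu(x)\ge D_k^{-4}$. Call a classifier in block $k$ *listed* if its support contains more than $2D_k$ heavy points, and let $L_k$ be the set of listed classifiers. The grid has at most $D_k^4$ heavy points, so Lemma 3(ii) gives
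$$|L_k|\le D_k^4\qquad\text{for every }\mu.\tag{3}$$

Let $\hat f_k$ minimize the empirical error over $L_k\cup\{0\}$. The learner returns
$$h=\tfrac12h_{\rm vote}+\sum_k\hat f_k .$$
The grids are disjoint, so $|h|\le1/2+1/64$ and $h$ is a randomized classifier. The marginal is used only to form the lists.

**Theorem 3.** *For every block class $F$, every $P$ and every $n\ge1$, this learner satisfies*
$$\sup_{f\in F}\operatorname{cor}(f)-\mathbb E\operatorname{cor}(h)\le\sum_k\gamma_k\sqrt{\frac{2\ln(D_k^4+1)}n}+\sup_kV_k,$$
*where*
$$V_k=\min\Big\{\gamma_k,\ 28\gamma_k^2\Big(\frac{D_k}n+\sqrt{\frac{D_k}n}\Big)+\frac{\gamma_k}{\sqrt n}\Big\}.$$

*Proof.* Let $e_k$ be the $k$th term of the sum. The list $L_k$ does not depend on the labeled sample, and $|f(X)Y|\le\gamma_k$ for its members. By (3) and Hoeffding's bound on the expected maximum of finitely many deviations,
$$\mathbb E\operatorname{cor}(\hat f_k)\ge\max_{g\in L_k\cup\{0\}}\operatorname{cor}(g)-e_k.\tag{4}$$
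The maximum is nonnegative, and so is $\mathbb E\operatorname{cor}(h_{\rm vote})$ by Lemma 2. Correlation is linear, so every listed $f$ satisfies $\mathbb E\operatorname{cor}(h)\ge\operatorname{cor}(f)-\sum_ke_k$.

Now let $f=f_w$ be an unlisted member of block $k$. By (4), it suffices to bound by $V_k$ the quantity
$$\operatorname{cor}(f)-\tfrac12\mathbb E\operatorname{cor}(h_{\rm vote})=\sum_x\mu(x)\Big(\eta(x)f(x)-\tfrac12\eta(x)\mathbb Eh_{\rm vote}(x)\Big).$$
The terms with $x\notin A_w$ are nonpositive, and the others are bounded by (2). The first bound in (2) shows that the sum is at most $\gamma_k$.

For the other bound, recall that $A_w$ has at most $2D_k$ heavy points. By (2) and the Cauchy–Schwarz inequality, they contribute at most
$$14\gamma_k^2\sum_{x\in A_w\text{ heavy}}\Big(\frac1n+\sqrt{\frac{\mu(x)}n}\Big)\le14\gamma_k^2\Big(\frac{2D_k}n+\sqrt{\frac{2D_k}n}\Big).$$
The rest of $A_w$ consists of at most $D_k^2$ points of mass below $D_k^{-4}$. By the last claim of Lemma 2, they contribute at most $D_k^2\gamma_k\sqrt{D_k^{-4}/n}=\gamma_k/\sqrt n$. □

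### 3.4 Properties of the Bounds

We can now determine the whole trade-off between labeled and unlabeled data for $F_p$.

**Theorem 4.** *Let $p\ge3$. For the class $F_p$, all $n\ge1$ and all $0\le m\le\infty$,*
$$R(n,m)\asymp(n+m)^{-1/p}+n^{-1/(p-1)}.$$

*Proof.* We begin with the lower bound. For finite $m$, take the smallest $k\ge6$ with $D_k>n+m$. Lemma 4(a) gives
$$2R(n,m)\ge\gamma_k-2/D_k\ge\gamma_k/2\gtrsim(n+m)^{-1/p}.$$
Next take the smallest $k\ge6$ with $\gamma_kD_k\ge2n$. Lemma 4(b) gives
$$2R(n,\infty)\ge\gamma_k-n/D_k\ge\gamma_k/2\gtrsim n^{-1/(p-1)}.$$

For the upper bound, put $u=n^{-1/(p-1)}$, so that $n^{-1/2}\le u$. The sum in Theorem 3 is $O(n^{-1/2})$ because $\sum_k2^{-k}\sqrt k$ converges. If $\gamma_k\le u$, then $V_k\le u$. If $\gamma_k>u$, then
$$\gamma_k^2\frac{D_k}n\le2u\Big(\frac u{\gamma_k}\Big)^{p-2}\le2u,\qquad
\gamma_k^2\sqrt{\frac{D_k}n}\le\sqrt{2\gamma_k}\,u\Big(\frac u{\gamma_k}\Big)^{(p-3)/2}\le u.$$
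Hence $R(n,\infty)\lesssim n^{-1/(p-1)}$. For finite $m$, apply Theorem 1 with $j=\min\{n,\lceil(n+m)^{(p-1)/p}\rceil\}$. □

With $b=1/(p-1)$ we have $b/(1+b)=1/p$. So Corollary 1 is sharp for every $b\in(0,1/2]$. The theorem also tells how much unlabeled data is needed. Up to constants, an unlabeled example is worth as much as a labeled one until $m$ reaches $n^{p/(p-1)}$, and further unlabeled data does not help. For $p=3$, on the order of $n^{3/2}$ unlabeled examples are necessary and sufficient to move from $n^{-1/3}$ to $n^{-1/2}$.

The first inequality of Theorem 2 is sharp too.

**Corollary 2.** *If $n\ge2$ and $\sqrt{(\ln n)/n}\le\gamma\le1/64$, then there is a finite class with $R(n,0)\asymp\gamma$ and $R(n,\infty)\asymp\gamma^2$, with absolute constants.*

*Proof.* Take a single $(\gamma,n+1)$-block. The assumptions give $\gamma n\ge64\gamma^2n\ge4$, so Lemma 4(a) yields $R(n,0)\ge\gamma/4$. The output $h=0$ gives $R(n,0)\le\gamma/2$. Theorem 3 gives $R(n,\infty)=O(\gamma^2)$, and Theorem 2 gives the matching lower bound. □

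Since the error is affine in $f$, Theorem 4 holds unchanged for the convex hull of $F_p$. The learner, however, has to leave that hull. Every member of the hull is bounded by $\gamma_k$ on the $k$th grid. For such outputs, the proof of Lemma 4(b) gives $\mathbb E\operatorname{cor}(h)\le\gamma_kn/D_k$. Taking the smallest $k$ with $D_k\ge2n$ shows that their worst-case excess error is $\gtrsim n^{-1/p}$ even when $\mu$ is known. The faster rate therefore needs both unlabeled data and predictions more confident than those in the class.

## 4 Bounds for the Squared Loss

The probability that two independent uses of $f$ both err on the same example is
$$\epsilon_2(f)=\tfrac14\mathbb E(f(X)-Y)^2.$$
This is the usual loss of least squares regression. Let $R_2(n,m)$ be the corresponding minimax excess loss. We keep the labels binary. The upper bounds below use only $|Y|\le1$, so the results also hold for real labels in $[-1,1]$.

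### 4.1 General Bound

Theorem 1 still applies. The curvature of the loss imposes a further limit, which we derive from the following result of Rakhlin, Sridharan and Tsybakov [18], rescaled to $[-1,1]$.

Suppose that for all $r>0$ and all empirical measures $\mu$, the class $F$ can be covered by $\exp(Cr^{-t})$ balls of radius $r$ in $L_2(\mu)$. Then
$$R_2(n,0)=\begin{cases}O(n^{-2/(2+t)}),&0<t<2,\\O(n^{-1/t}),&t>2.\end{cases}\tag{5}$$

**Theorem 5.** *Let the members of $F$ take values in $[-1/2,1/2]$, and let $0<b<1$, $b\ne1/2$. If $R_2(n,\infty)=O(n^{-b})$, then $R_2(n,0)=O(n^{-a(b)})$, with $a(b)$ as in (1).*

*Proof.* For $b\le1/3$, use Theorem 1 as in Corollary 1. For larger $b$ we use the standard local entropy argument (see [19]).

Fix an empirical measure $\mu$, a radius $0<r\le1$ and $f_0\in F$. Let $T\subseteq F$ be a set within distance $2r$ of $f_0$ whose members are more than $r$ apart in $L_2(\mu)$. Choose $f$ uniformly from $T$, and generate labels with $\eta=f$. The excess loss of $h$ is then $\|h-f\|^2/4$.

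By assumption, for some $n=O(r^{-2/b})$ there is a learner with $\mathbb E\|h-f\|^2\le r^2/8$. The implied constant does not depend on $\mu$. By Markov's inequality, the member of $T$ nearest to $h$ equals $f$ with probability at least $1/2$.

The Kullback–Leibler divergence of one example under $f$ from one under $f_0$ is at most $\mathbb E[(f-f_0)^2/(1-f_0^2)]\le6r^2$. Fano's inequality gives
$$\ln|T|\le12nr^2+2\ln2\le Cr^{-t},\qquad t=2/b-2.$$

Let $N(r)$ be the covering number of $F$ with centers in $F$. We have shown that $N(r)\le N(2r)\exp(Cr^{-t})$ for $r\le1$, and $N(r)=1$ for $r\ge1$. Summing a geometric series gives $\ln N(r)=O(r^{-t})$, uniformly in $\mu$. Now apply (5), noting that $2/(2+t)=b$ and $1/t=b/(2-2b)$. □

### 4.2 A Concrete Bound Based on Shrinkage

Under the squared loss, voting is harmful at points whose labels are pure noise. We replace it by a shrunken average. For $\beta>0$ and $\mu(x)>0$, let
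$$\tilde h_\beta(x)=\frac{\frac1n\sum_{i\le n:\,X_i=x}Y_i}{\mu(x)+\beta\sqrt{\mu(x)}}.$$
Let $h_\beta$ be $\tilde h_\beta$ clipped to $[-1,1]$, with $h_\beta(x)=0$ where $\mu(x)=0$.

**Lemma 5.** *For every $P$ and every $f:\mathcal X\to[-1,1]$,*
$$4\big(\mathbb E\epsilon_2(h_\beta)-\epsilon_2(f)\big)\le\beta\sum_xf(x)^2\sqrt{\mu(x)}+\frac1{\beta^2n}.$$

*Proof.* Clipping does not increase the loss, so consider $\tilde h_\beta$. Fix $x$ with $\mu(x)>0$ and omit it from the notation. Put $\theta=\beta\sqrt\mu/(\mu+\beta\sqrt\mu)\in(0,1)$. Then $\tilde h_\beta$ has mean $(1-\theta)\eta$ and variance at most $(\mu/n)/(\beta^2\mu)=1/(\beta^2n)$. Maximizing over $\eta$ gives
$$\theta^2\eta^2-(f-\eta)^2\le\theta\eta^2-(f-\eta)^2\le\frac\theta{1-\theta}f^2=\frac{\beta f^2}{\sqrt\mu}.$$
Hence
$$\mathbb E(\tilde h_\beta-\eta)^2-(f-\eta)^2\le\frac{\beta f^2}{\sqrt\mu}+\frac1{\beta^2n}.$$
Multiply by $\mu(x)$ and sum over $x$. □

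**Theorem 6.** *Let $p>2$ and $b=\min\{1/(p-1),\,2/(p+2)\}$. For the class $F_p$ and all $n\ge1$,*
$$R_2(n,0)\asymp n^{-1/p},\qquad R_2(n,m)\asymp n^{-b}\quad\text{for }n^2\le m\le\infty.$$

*Proof.* Put $u=n^{-1/(p-1)}$ and $v=n^{-1/(p+2)}$. Then $u\le v$ and $n^{-b}=\max\{u,v^2\}$.

*Lower bounds.* Every $h$ satisfies $4\epsilon_2(h)\ge1-2\operatorname{cor}(h)$. If $f(X)=\gamma Y$, then $4\epsilon_2(f)=1-2\gamma+\gamma^2$. The two choices of $k$ in the proof of Theorem 4 both ensure $\mathbb E\operatorname{cor}(h)\le\gamma_k/2$, and hence excess loss at least $(\gamma_k-\gamma_k^2)/4$. This gives $R_2(n,0)\gtrsim n^{-1/p}$ and $R_2(n,\infty)\gtrsim u$. A lower bound with the latter exponent also appears in [18].

Next take the smallest $k\ge6$ with $D_k\ge32n\gamma_k^2$, so that $\gamma_k\gtrsim v$. Use the marginal from Lemma 4(b), and let the values $\eta(x)=\pm\gamma_k$ be independent with fair signs. Some member of $F_p$ equals $\eta$ on the support of $\mu$, so the excess loss is $\|h-\eta\|^2/4$. We may clip $h$ to $[-\gamma_k,\gamma_k]$. Lemma 1, applied to $h/\gamma_k$, then gives
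$$\mathbb E\|h-\eta\|^2\ge\gamma_k^2-2\mathbb E\operatorname{cor}(h)\ge\gamma_k^2-2\gamma_k^3\sqrt{2n/D_k}\ge\gamma_k^2/2.$$
Thus $R_2(n,\infty)\gtrsim v^2$.

*Upper bound with known marginal.* We use $2n$ labeled examples, which affects only constants. From the first $n$ we build polynomially many candidates. We show that for each $f\in F_p$, one of them has expected loss at most $\epsilon_2(f)+O(n^{-b})$. Let $f$ belong to block $k$.

1. Suppose $\gamma_k<u$. The candidate $0$ has loss at most $\epsilon_2(f)+u/2$.

2. Suppose $u\le\gamma_k\le v$ and $f$ is listed. We include all listed classifiers of these blocks. There are $O(\log(n+1))$ such blocks, each with $D_k\le2n^2$, so by (3) this adds polynomially many candidates.

3. Suppose $u\le\gamma_k\le v$ and $f$ is unlisted. Splitting its support into heavy and other points gives
$$\sum_xf(x)^2\sqrt{\mu(x)}\le\gamma_k^2\big(\sqrt{2D_k}+1\big)\le3\gamma_k^{2-p/2}\le\Lambda,$$
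where $\Lambda=3\max\{u^{2-p/2},v^{2-p/2}\}$. We include $h_\beta$ with $\beta=(\Lambda n)^{-1/3}$. By Lemma 5, its expected excess over $f$ is at most $\Lambda^{2/3}n^{-1/3}$. This is $O(n^{-b})$, because
$$u^{(4-p)/3}n^{-1/3}=u,\qquad v^{(4-p)/3}n^{-1/3}=v^2.$$

4. Suppose $\gamma_k>v$. We include an empirical minimizer of the squared loss over each such block. The sets $\{f_w>0\}$ of block $k$ have VC dimension at most $4D_k$. Indeed, shattering $4D_k+1$ points would require $2^{4D_k}>D_k^4$ supports that each contain more than $2D_k$ of them, contradicting Lemma 3(ii). The same holds for the sets $\{f_w<0\}$. A class of VC dimension $d$ has Rademacher average $O(\sqrt{d/n})$. By symmetrization and contraction [17], the minimizer therefore has expected excess
$$O\big(\gamma_k\sqrt{D_k/n}\big)=O\big(v^{1-p/2}n^{-1/2}\big)=O(v^2).$$

The learner returns the candidate with the smallest empirical loss on the remaining $n$ examples. By Hoeffding's inequality this selection costs $O(\sqrt{\log(n+1)/n})$ in expectation, which is $O(n^{-b})$ since $b<1/2$. Hence $R_2(n,\infty)\lesssim n^{-b}$.

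*Remaining upper bounds.* For $m\ge n^2$, Theorem 1 with $j=n$ adds at most $1/n$. For $m=0$, apply Theorem 5. The members of $F_p$ are bounded by $1/64$, and $a(b)=1/p$ both when $p\ge4$ and when $2<p\le4$. □

As $p$ ranges over $(2,\infty)$, the exponent $b$ takes every value in $(0,1/2)$. So Theorem 5 is sharp in its first two regimes. In the third it already says that unlabeled data does not improve the rate. The case $p=4$ gives the rates $n^{-1/4}$ and $n^{-1/3}$.

## 5 Future Work

The classes $F_p$ were designed to separate the two models, and we make no claim that our learners are computationally efficient. It would be valuable to find a similar gain for a class used in practice, such as a family of Gibbs classifiers over halfspaces. Theorem 3 suggests what to look for: under every marginal, all but a few members of the class should be matched by a simple weak predictor.

We have determined the largest possible gain, but not which classes achieve a gain. Uniform convergence cannot decide this, since the semi-supervised rates above are faster than anything achievable from within the class. A combinatorial description of $R(n,\infty)$ for randomized classifiers remains open.

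Finally, Theorem 5 assumes that predictions stay away from $\pm1$, and Theorem 1 assumes a bounded loss. We do not know whether the first assumption can be removed, or how much unlabeled data can be worth under the logarithmic loss.

## References

1. Kääriäinen, M.: Generalization error bounds using unlabeled data. In: COLT (2005)
2. Anthony, M., Bartlett, P.L.: *Neural Network Learning: Theoretical Foundations*. Cambridge University Press (1999)
3. Castelli, V., Cover, T.M.: On the exponential value of labeled samples. *Pattern Recognition Letters* **16** (1995) 105–111
4. Balcan, M.F., Blum, A.: A discriminative model for semi-supervised learning. *Journal of the ACM* **57** (2010)
5. Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., Urner, R.: When can unlabeled data improve the learning rate? In: COLT (2019)
6. Ben-David, S., Lu, T., Pál, D.: Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In: COLT (2008)
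7. Darnstädt, M., Simon, H.U., Szörényi, B.: Unlabeled data does provably help. In: STACS (2013) 185–196
8. Globerson, A., Livni, R., Shalev-Shwartz, S.: Effective semisupervised learning on manifolds. In: COLT (2017)
9. Golovnev, A., Pál, D., Szörényi, B.: The information-theoretic value of unlabeled data in semi-supervised learning. In: ICML (2019)
10. Dughmi, S., Pour, A.F.: Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886 (2026)
11. Attias, I., Hanneke, S., Mansour, Y.: A characterization of semi-supervised adversarially robust PAC learnability. In: NeurIPS (2022)
12. Mey, A., Loog, M.: Improvability through semi-supervised learning: A survey of theoretical results. arXiv:1908.09574 (2019)
13. Goldman, S.A., Kearns, M.J., Schapire, R.E.: On the sample complexity of weak learning. *Information and Computation* **117** (1995)
14. Shamir, A.: How to share a secret. *Communications of the ACM* **22** (1979) 612–613
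15. Daniely, A., Shalev-Shwartz, S.: Optimal learners for multiclass problems. In: COLT (2014)
16. Asilis, J., Devic, S., Dughmi, S., Sharan, V., Teng, S.H.: Regularization and optimal multiclass learning. In: COLT (2024)
17. Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* **9** (2005) 323–375
18. Rakhlin, A., Sridharan, K., Tsybakov, A.B.: Empirical entropy, minimax regret and minimax risk. *Bernoulli* **23** (2017) 789–824
19. Yang, Y., Barron, A.: Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* **27** (1999) 1564–1599
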